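\documentclass[a4paper,11pt]{amsart}
\usepackage{amssymb,enumerate}
\newcommand{\R}{\mathbf R}
\newcommand{\N}{\mathbf N}
\newcommand{\E}{\mathbf E}
\newcommand{\Prob}{\mathbf P}
\newcommand{\T}{\mathcal T}
\newcommand{\D}{\mathcal D}
\newcommand{\car}{\mathbf 1}
\newcommand{\e}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{defn}{Definition}
\newtheorem{hyp}{Hypothesis}
\newtheorem{rem}{Remark}[section]

\begin{document}
\title[Local perturbations at finite Wasserstein distance]{Local perturbations at finite Wasserstein distance on configuration space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine when a Poisson process on $\R^d$, resampled in a compact set, stays at finite Wasserstein distance from the original process. The cost is the sum of the $p$-th powers of all displacements. It is necessary and sufficient that the number of points keep its moments of order at most $2/d+2/p-1$ and satisfy an explicit integrability condition. For the quadratic cost, the mean and the variance are thus conserved on the line, the mean alone in the plane, and no moment in higher dimension. In the last case, the resampled part may depend arbitrarily on the rest of the process.
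\end{abstract}
\maketitle

\section{Introduction}

Optimal transportation compares two probability measures through the least expected cost of a coupling. For point processes on $\R^d$, a natural cost is obtained by matching the points of two configurations and adding up the squared displacements. Decreusefond \cite{Dec} studied the resulting Wasserstein distance and its optimal maps, under the assumption that the distance is finite. The same assumption appears in later work on displacement convexity and transport inequalities \cite{EH,GHP}. For finite point processes it is well understood: the main requirement is that the total numbers of points have the same law \cite[Theorems 3.1 and 4.3]{Dec}. For infinite processes this requirement is empty. The problem of finding conditions for finiteness is left open at the end of \cite{Dec}, with a square integrable displacement of a Poisson process as the only example.

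We ask here how much of the constraint on the number of points survives in an infinite process. Let $\eta$ be a unit Poisson process outside a compact set $\Lambda$, completed inside $\Lambda$ by an independent configuration with a random number $N$ of points. A surplus of points in $\Lambda$ can now be passed on from neighbour to neighbour towards infinity, and the question is whether this can be done at finite expected cost. We show that $\eta$ is at finite distance from the Poisson process if and only if
\begin{equation}\label{eq:table}
\begin{array}{lll}
d=1: & \E[N^4/\log(e+N)]<\infty & \text{and }\ \E N=\operatorname{Var}N=|\Lambda|,\\[2pt]
d=2: & \E[N^2\log(e+N)]<\infty & \text{and }\ \E N=|\Lambda|,\\[2pt]
d\ge3: & \E[N^{1+2/d}]<\infty. &
\end{array}
\end{equation}
For $d\ge 3$ the independence is not needed, so the criterion covers every point process which is Poisson outside a compact set.

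Theorem \ref{thm:main} is more general. It compares any two such perturbations, one of which satisfies the integrability condition. It allows every exponent $1<p<\infty$ and backgrounds with about $r^\alpha$ points in the ball of radius $r$, including cluster processes. The conserved moments are those of order at most $2/\alpha+2/p-1$. Their number grows without bound as $\alpha\to0$, in agreement with the finite case, where the whole law is conserved. For $p=2$ and $\alpha=d$, the $k$-th moment is conserved exactly when Brownian motion in $(\R^d)^k$ is recurrent.

We know of no earlier criterion of this kind. Upper bounds for several transport distances to a Poisson process are given in \cite{DJS}. Suzuki \cite{Suz} relates tail triviality and number rigidity to the finiteness of the cost between sets of configurations, which does not control the expected cost of a coupling. The distance of \cite{EHJM} is a cost per unit volume, designed for stationary processes. Insertion tolerance \cite{HS} concerns absolute continuity, and holds for the Poisson process in every dimension.

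The closest result in spirit is finite dimensional. Chen and Niles-Weed \cite{CN} prove that if two sub-Gaussian laws first differ in their $k$-th moment, then their distance after a Gaussian smoothing of variance $V$ is of order $V^{-(k-1)/2}$. In our problem, the fluctuations of the background smooth $N$ at every scale, and a single coupling has to achieve such a gain at all scales together. Like \cite{CN}, we use an expansion in orthogonal polynomials and a comparison with a negative Sobolev norm, for which see also \cite{Pey,Led,AST}. Our lower bounds test a coupling against slowly varying linear statistics, as in proofs of number rigidity \cite{GP}.

Section \ref{sec:prelim} fixes the notation and the hypothesis on the background. The necessary conditions are proved in Section \ref{sec:nec}. In Section \ref{sec:ind} we construct the couplings, obtain the criterion for independent perturbations and give examples. Section \ref{sec:dep} removes the independence when $p=2$ and $\alpha>2$.

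\section{Preliminaries}\label{sec:prelim}

Let $X=\R^d$ and let $B_r$ be the closed centred ball of radius $r$. The space $\Gamma_X$ of locally finite sums of Dirac masses $\e_x$ carries the vague topology. Multiple points are allowed, and $\eta(f)=\sum_{x\in\eta}f(x)$. Fix $1<p<\infty$ and set
\[
c_p(\eta,\omega)=\inf\sum_{(x,y)}|x-y|^p ,
\]
where the infimum is over all perfect matchings of $\eta$ with $\omega$ and the sum is over the matched pairs. The function $c_p^{1/p}$ is an extended metric. It is lower semicontinuous, as in the case $p=2$ of \cite{RS}: matchings of bounded cost have edges of bounded length, so their vague limit points match the limiting configurations.

For two laws on $\Gamma_X$, we denote by $\T_p$ the minimum of $\E c_p$ over their couplings, and we use the same notation for point processes with these laws. The Wasserstein distance $\T_p^{1/p}$ satisfies the triangle inequality. By Kantorovitch duality, $\T_p$ is lower semicontinuous for convergence in law and convex under mixtures. We shall also use the Mecke formula \cite[Theorems 4.1 and 4.4]{LP} and the following superposition principle.

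\begin{theorem}[{See \cite[Theorem 8.2.1]{AGS}}]\label{thm:ags}
Let $(\rho_t)$ be a weakly continuous family of probability measures on $\R^n$, indexed by a compact interval. Assume that $\partial_t\rho_t+\operatorname{div}(v_t\rho_t)=0$ in the sense of distributions, for a Borel field $v$ such that $\iint|v_t|^p\,d\rho_t\,dt<\infty$. Then there is a random absolutely continuous path $Y$ such that $Y_t$ has law $\rho_t$ for every $t$ and $\dot Y_t=v_t(Y_t)$ for almost every $t$.
\end{theorem}

Fix $\alpha>0$, and let $\sigma_\alpha$ be the radially symmetric measure on $X$ such that $\sigma_\alpha(B_r)=r^\alpha$.

\begin{hyp}\label{hyp}
The background $\zeta$ is a point process on $X$ with the following two properties.
\begin{enumerate}[i)]
\item It has the law of $\zeta_1+\zeta_2$, where $\zeta_1$ and $\zeta_2$ are independent and $\zeta_1$ is a Poisson process whose intensity, outside a compact set, dominates a positive multiple of $\sigma_\alpha$.
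\item There are $C,t_0>0$ such that for $r\ge1$, $|t|\le t_0$ and every Borel function $0\le f\le\car_{B_r}$,
\[
\E\zeta(f)\le Cr^\alpha,\qquad \log\E e^{t(\zeta(f)-\E\zeta(f))}\le Ct^2r^\alpha .
\]
\end{enumerate}
\end{hyp}

This holds for any Poisson process whose intensity is a Radon measure comparable to $|x|^{\alpha-d}dx$ outside a compact set.

\begin{defn}
A local perturbation of $\zeta$ is a process $\zeta+\xi$, where $\xi$ is a point process defined on the same probability space and carried by a deterministic compact set. Its size is $N=\xi(X)$. It is called independent if $\xi$ and $\zeta$ are independent.
\end{defn}

We set
\[
\kappa=\frac2\alpha+\frac2p-1,\qquad K=\max(0,\lfloor\kappa\rfloor),\qquad
\lambda=\frac p\alpha+1-p=\frac{p(\kappa-1)}2,
\]
and, with $\ell(m)=\log(e+m)$,
\[
\Phi(m)=\begin{cases}
m^{p+\lambda}=m^{1+p/\alpha}&\text{if }\kappa<1,\\
m^p\,\ell(m)&\text{if }\kappa=1,\\
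m^p\,\bigl(m^2/\ell(m)\bigr)^{\lambda}&\text{if }\kappa>1.
\end{cases}
\]
In all three cases $m^{1+p/\alpha}\le C\Phi(m)$ for integers $m$. Moreover, since $p+2\lambda=p\kappa$ and $p>1$, we can fix $q$ and $q'$ such that
\begin{equation}\label{eq:q}
\max(0,\kappa)<q<q'<K+1,\qquad m^{q'}\le C\Phi(m)\quad\text{for } m\in\N=\{0,1,\dots\}.
\end{equation}

Let $\Pi=\sum_{n\ge1}\e_{S_n}$, with $S_1<S_2<\cdots$, be the unit Poisson process on $[0,\infty)$, and put
\[
\gamma(x)=(1+x)^{1/\alpha},\qquad\text{so that}\qquad \gamma'(x)^p=\alpha^{-p}(1+x)^{\lambda-1}.
\]
For any large enough $R_0$, we can thin $\zeta_1$ to the intensity $R_0^{-\alpha}\car_{B_{R_0}^c}\sigma_\alpha$ and put the discarded points into $\zeta_2$. We therefore assume that
\begin{equation}\label{eq:polar}
\zeta_1=\sum_{n\ge1}\e_{R_0\gamma(S_n)\Theta_n},
\end{equation}
where the $\Theta_n$ are independent uniform unit vectors, independent of $\Pi$. We also take $R_0$ so large that the perturbations under study are carried by $B_{R_0}$. Finally, $z^{(m)}=z(z-1)\cdots(z-m+1)$, and $c,C$ are positive constants which may change from line to line.

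\section{Necessary conditions}\label{sec:nec}

We split the cost among dyadic annuli, in the manner of the Nash-Williams inequality for flows. For $R\in\{1,2,4,\dots\}$, let $\phi_R(x)=\min(1,(2-|x|/R)^+)$ and
\[
Q_R(\eta,\omega)=\frac{R^p\,|\eta(\phi_R)-\omega(\phi_R)|^p}{(1+\eta(B_{2R})+\omega(B_{2R}))^{p-1}} .
\]

\begin{lemma}\label{lem:annuli}
For any two configurations, $\sum_RQ_R(\eta,\omega)\le c_p(\eta,\omega)$.
\end{lemma}
\begin{proof}
Fix a matching. For a matched pair, $l_R(x,y)=R|\phi_R(x)-\phi_R(y)|$ is the length of the part of $[R,2R]$ which lies between $|x|$ and $|y|$. Hence $\sum_Rl_R(x,y)^p\le|x-y|^p$. At most $\eta(B_{2R})+\omega(B_{2R})$ pairs have $l_R\ne0$, so H\"older's inequality gives $Q_R\le\sum_{(x,y)}l_R(x,y)^p$. It remains to sum over $R$.
\end{proof}

\begin{theorem}\label{thm:nec}
Consider two local perturbations of $\zeta$ at finite distance from each other, with sizes $N$ and $N'$. Assume that $N'$ is bounded.
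\begin{enumerate}[(a)]
\item We have $\E\Phi(N)<\infty$.
\item If $N$ is bounded too and both perturbations are independent, then $\E N^k=\E N'^k$ for $1\le k\le K$.
\end{enumerate}
\end{theorem}
\begin{proof}
By gluing, realize an optimal coupling as $\eta=\zeta+\xi$ and $\omega=\zeta'+\xi'$, where the pairs $(\zeta,\xi)$ and $(\zeta',\xi')$ have their prescribed laws. Lemma \ref{lem:annuli} gives $\sum_R\E Q_R<\infty$. We only consider large $R$. Write $V=R^\alpha$ and $Z=\zeta(\phi_R)-\E\zeta(\phi_R)$, and define $Z'$ in the same way from $\zeta'$. Then
\[
\eta(\phi_R)-\omega(\phi_R)=(Z+N)-(Z'+N').
\]

(a) Let $G_R$ be the event that $|Z|$ and $|Z'|$ are at most $A\sqrt{V\log V}$, and that $\zeta(B_{2R})$ and $\zeta'(B_{2R})$ are at most $AV$. Apply Hypothesis \ref{hyp} ii) with $t=\pm\sqrt{(\log V)/V}$. If the constant $A$ is large enough, we get $\Prob(G_R^c)\le CV^{-2-p/\alpha}$. Let
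\[
E_R=\{4A\sqrt{V\log V}\le N\le V\}.
\]
On $E_R\cap G_R$ we have $\eta(\phi_R)-\omega(\phi_R)\ge N/4$, and therefore $Q_R\ge cV^\lambda N^p$. On $E_R$ we have $V^\lambda N^p\le V^{1+p/\alpha}$. It follows that
\[
\E[V^\lambda N^p\car_{E_R}]\le C\,\E Q_R+C/V,
\]
which is summable over $R$. When $N=m$ is large, $E_R$ occurs for every term $V$ of the geometric sequence $(2^{j\alpha})$ in the interval $[m,cm^2/\ell(m)]$. The sum of $V^\lambda m^p$ over these terms is at least $c\Phi(m)$, whatever the sign of $\lambda$. This proves (a).

(b) Suppose that $k\le K$ is the first order for which $\Delta=\E N^k-\E N'^k$ is not zero. The variables $Z$ and $Z'$ have the same law, so independence and the binomial formula give
\[
\Delta=\E[(Z+N)^k-(Z'+N')^k].
\]
Hypothesis \ref{hyp} ii) with $t=\pm V^{-1/2}$ shows that $\|Z\|_r\le C_r\sqrt V$ and $\|\zeta(B_{2R})\|_r\le C_rV$ for every finite $r$. By the mean value theorem and H\"older's inequality,
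\[
|\Delta|\le C(\E Q_R)^{1/p}\,R^{-1}\,V^{1-1/p}\,V^{(k-1)/2}.
\]
Thus $\E Q_R\ge cV^{p(\kappa-k)/2}\ge c$, which contradicts the summability.
\end{proof}

\section{Independent perturbations}\label{sec:ind}

In view of \eqref{eq:polar}, we can move the points radially and work on the half-line. We identify an infinite configuration on $[0,\infty)$ with the nondecreasing sequence of its points. For two laws of such sequences, set
\[
\D(P,P')=\inf\E\sum_{n\ge1}|\gamma(x_n)-\gamma(y_n)|^p,
\]
the infimum being over couplings of $x\sim P$ and $y\sim P'$. Again $\D$ is convex and $\D^{1/p}$ satisfies the triangle inequality.

Let $U_1,U_2,\dots$ be independent and uniform on $[0,1]$, and independent of $\Pi$. For $s\ge0$, we denote by $P_{m,s}$ the law of $\Pi+\sum_{i\le m}\e_{sU_i}$. When $s>0$, its density with respect to the law of $\Pi$ is
\[
F_{m,s}=Z_s^{(m)}/s^m,\qquad\text{where } Z_s=\Pi([0,s]).
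\]
The construction has two steps. We first spread $m$ extra points over an interval of length
\[
s_m=Lm^2/\ell(m),\qquad m\ge1,
\]
where the constant $L\ge2$ will be chosen later. Note that $s_m\ge m$. At this scale the densities have moderate $L^p$ norms, and in the second step we use the equality of moments to cancel the leading terms of the flux towards infinity.

\begin{lemma}\label{lem:spread}
For $m\ge1$, we have $\D(P_{m,0},P_{m,s_m})\le C_L\Phi(m)$.
\end{lemma}
\begin{proof}
Write $s=s_m$. Let $y=\Pi+\sum_{i\le m}\e_{sU_i}$, which has $z=m+Z_s$ points in $[0,s]$. Define
\[
x_n=s\,\frac{(y_n-y_m)^+}{s-y_m}\quad\text{for }n\le z,\qquad x_n=y_n\quad\text{for }n>z.
\]
Given $z$ and $y_m$, the points $x_{m+1},\dots,x_z$ form an ordered uniform sample of $[0,s]$, independent of the points beyond $s$. Hence $x$ has law $P_{m,0}$. Moreover $0\le y_n-x_n\le y_m\le S_m$. Conditioning on $(z,y_m)$, we bound the expected cost by
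\[
m\,\E\gamma(S_m)^p+\E\Bigl[\frac{Z_s}s\,\psi(S_m)\Bigr],\qquad
\psi(u)=\int_0^s(\gamma(x+u)-\gamma(x))^p\,dx .
\]
Splitting the integral at $1+u$ gives
\[
\psi(u)\le C(1+u)^{1+p/\alpha}+Cu^p\int_1^s\car_{\{x>1+u\}}\,x^{\lambda-1}\,dx.
\]
The last term is at most $C(1+u)^{p+\lambda}$ if $\lambda<0$, at most $Cu^p\log s$ if $\lambda=0$, and at most $Cu^ps^\lambda$ if $\lambda>0$. We conclude by the Cauchy--Schwarz inequality, since $\|Z_s/s\|_2\le\sqrt2$ and $\|1+S_m\|_r\le C_rm$ for every finite $r$.
\end{proof}

We next expand $F_{m,s}$ in the Charlier polynomials
\[
H_{k,s}(z)=\sum_{i=0}^k(-1)^{k-i}\binom ki\frac{z^{(i)}}{s^i}.
\]

\begin{lemma}\label{lem:charlier}
Let $s\ge1$. For $1\le r<\infty$, we have $\|H_{k,s}(Z_s)\|_r\le C_{k,r}s^{-k/2}$. For $0\le m\le s$,
\[
\Bigl\|F_{m,s}-\sum_{k<K}\binom mkH_{k,s}(Z_s)\Bigr\|_p\le C\binom mKs^{-K/2}e^{C_0m^2/s},
\]
where $C$ and $C_0$ depend only on $p$ and $K$.
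\end{lemma}
\begin{proof}
We have $\sum_kH_{k,s}(z)w^k/k!=e^{-w}(1+w/s)^z$. For complex $w$ with $|w|=\sqrt s/2$,
\[
\E|e^{-w}(1+w/s)^{Z_s}|^r=\exp\bigl(-r\operatorname{Re}w+s(|1+w/s|^r-1)\bigr)\le C_r .
\]
Cauchy's formula and Minkowski's inequality give the first claim.

The $k$-th forward difference of $i\mapsto F_{i,s}$ is $F_{i,s}H_{k,s}(Z_s-i)$. By Newton's formula, the remainder in the second claim is a combination of the $K$-th differences at indices $i\le m$, with nonnegative weights of sum $\binom mK$. These weights are $\binom{m-1-i}{K-1}$, $0\le i\le m-K$, when $K\ge1$. Now $\E[F_{i,s}g(Z_s)]=\E g(Z_s+i)$ for any $g\ge0$, and
\begin{equation}\label{eq:falling}
(z+i)^{(i)}/s^i\le\exp\bigl(i(z+i-s)/s\bigr)\qquad\text{for }z\in\N.
\end{equation}
Consequently,
\[
\E|F_{i,s}H_{K,s}(Z_s-i)|^p\le\E\bigl[e^{(p-1)i(Z_s+i-s)/s}\,|H_{K,s}(Z_s)|^p\bigr].
\]
Since $i\le s$, the exponential has $L^2$ norm at most $e^{Ci^2/s}$. The Cauchy--Schwarz inequality and the first claim finish the proof.
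\end{proof}

The following lemma adapts to our setting the comparison between Wasserstein distances and negative Sobolev norms \cite{Pey,Led}.

\begin{lemma}\label{lem:flux}
Let $P$ and $P'$ have densities $f$ and $f'$ with respect to the law of $\Pi$, with $f\ge a_0>0$. Let $(u_n)$ be measurable functions of $\Pi$ such that, for every $l$ and every $G\in C^1_c([0,\infty)^l)$,
\[
\E[(f'-f)\,G(S_1,\dots,S_l)]=\E\sum_{n\le l}u_n\,\partial_nG(S_1,\dots,S_l).
\]
Then $\D(P,P')\le p^pa_0^{1-p}\,\E\sum_n|\gamma'(S_n)u_n|^p$.
\end{lemma}
\begin{proof}
We may assume that the right-hand side, call it $M$, is finite. Set $\rho_t=f'+(1-t)^p(f-f')$ for $0\le t\le 1$, and
\[
v_{t,n}=p(1-t)^{p-1}\gamma'(S_n)u_n/\rho_t\qquad\text{for }t<1 .
\]
As $\rho_t\ge(1-t)^pa_0$, we have $\E[\rho_t\sum_n|v_{t,n}|^p]\le M$. Fix $l$. The laws of the vector $(\gamma(S_n))_{n\le l}$ under the densities $\rho_t$ solve the continuity equation in $\R^l$. The velocity is the conditional expectation, under $\rho_t$, of $(v_{t,n})_{n\le l}$ given this vector. Theorem \ref{thm:ags} and Jensen's inequality yield a coupling of the first $l$ coordinates with cost at most $M$.

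Extend it to a coupling of $P$ and $P'$. These couplings are tight for the product topology. Under any limit point as $l\to\infty$, every partial sum of the cost has expectation at most $M$, and hence so does the whole sum.
\end{proof}

\begin{lemma}\label{lem:halfline}
Let $(a_m)$ and $(b_m)$ be two laws on $\N$ which integrate $\Phi$ and have the same moments up to order $K$. Then $\D(\sum_ma_mP_{m,0},\sum_mb_mP_{m,0})$ is finite.
\end{lemma}
\begin{proof}
Adding the same number of points at the origin to both configurations costs nothing, and a common translation of the two laws preserves the assumptions. After such a translation, and an exchange of the two laws if needed, we may assume that $a_0>0$. By Lemma \ref{lem:spread} and convexity, it is enough to treat the laws with densities
\[
f=a_0+\sum_{m\ge1}a_mF_{m,s_m},\qquad f'=b_0+\sum_{m\ge1}b_mF_{m,s_m}.
\]

We first find the functions $u_n$ of Lemma \ref{lem:flux}. View a test function $G$ as a function of the configuration. Let $\nabla_xG$ be $\partial_nG$ if $x$ is the $n$-th point and $n\le l$, and $0$ if $x$ is a later point. This derivative is bounded, and it vanishes for $x$ outside a fixed bounded interval. The map $s\mapsto G(\Pi+\sum_{i\le m}\e_{sU_i})$ is Lipschitz, has derivative $\sum_iU_i\nabla_{sU_i}G$ almost everywhere, and tends to $G(\Pi)$ at infinity. Taking expectations, we get
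\[
\E[(1-F_{m,s_m})G(\Pi)]=\int_{s_m}^\infty\!\!\int_0^s\frac x{s^2}\,\E\bigl[mF_{m-1,s}(\Pi)\,\nabla_xG(\Pi+\e_x)\bigr]\,dx\,ds .
\]
With absolute values inside, the integral is at most $C_G\,m/s_m\le C_G$. We may thus sum against $a_m-b_m$ and apply Fubini's theorem. This gives
\[
\E[(f'-f)G(\Pi)]=\int_0^\infty\E[\Psi(x,\Pi)\,\nabla_xG(\Pi+\e_x)]\,dx,
\]
where
\[
\Psi(x,\cdot)=\int_x^\infty\frac x{s^2}\,J_s\,ds,\qquad
J_s=\sum_{m\ge1:\ s_m\le s}(a_m-b_m)\,mF_{m-1,s}.
\]
By the Mecke formula, Lemma \ref{lem:flux} applies with $u_n=\Psi(S_n,\Pi-\e_{S_n})$, and it remains to prove that
\begin{equation}\label{eq:energy}
\int_0^\infty(1+x)^{\lambda-1}\|\Psi(x,\Pi)\|_p^p\,dx<\infty .
\end{equation}

We have $J_s=0$ for $s<1$. For $s\ge1$, expand each $F_{m-1,s}$ by Lemma \ref{lem:charlier}. The equality of moments gives
\[
\sum_{m\ge1}(a_m-b_m)\,m\binom{m-1}k=0\qquad\text{for }k<K .
\]
In the coefficient of $H_{k,s}(Z_s)$, the sum over $s_m\le s$ is therefore the opposite of the sum over $s_m>s$. With $w_m=m/\sqrt s$, we obtain
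\[
\|J_s\|_p\le C\sqrt s\,\Bigl(\sum_{s_m>s}(a_m+b_m)\sum_{k=1}^Kw_m^k+\sum_{s_m\le s}(a_m+b_m)\,w_m^{K+1}e^{C_0w_m^2}\Bigr).
\]
Recall from \eqref{eq:q} that $K<q<q'<K+1$. If $s_m>s$, then $w_m\ge L^{-1/2}$, so that $w_m^k\le C_Lw_m^q$ for $k\le K$. If $s_m\le s$, then $w_m^2\le\ell(m)/L$, so that
\[
w_m^{K+1}e^{C_0w_m^2}\le w_m^q\,e^{(C_0+1)w_m^2}\le w_m^q\,(e+m)^{(C_0+1)/L}.
\]
Choose $L$ such that $(C_0+1)/L\le q'-q$. Both laws have a finite moment of order $q'$, hence $\|J_s\|_p\le Cs^{(1-q)/2}$ and $\|\Psi(x,\Pi)\|_p\le C(1+x)^{(1-q)/2}$. Since
\[
\lambda+p(1-q)/2=p(\kappa-q)/2<0,
\]
the integral \eqref{eq:energy} converges.
\end{proof}

We can now prove the criterion.

\begin{theorem}\label{thm:main}
Let $1<p<\infty$ and let $\zeta$ satisfy Hypothesis \ref{hyp}. Let $\zeta+\xi$ and $\zeta+\xi'$ be two independent local perturbations, with sizes $N$ and $N'$, and assume that $\E\Phi(N')<\infty$. Then $\T_p(\zeta+\xi,\zeta+\xi')$ is finite if and only if
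\begin{enumerate}[(a)]
\item $\E\Phi(N)<\infty$, and
\item $\E N^k=\E N'^k$ for every integer $k$ such that $1\le k\le 2/\alpha+2/p-1$.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume (a) and (b). Let $(x,y)$ be a coupling of finite cost given by Lemma \ref{lem:halfline} for the laws of $N$ and $N'$. Take $(\Theta_n)$ and $\zeta_2$ independent of it and of each other, and set
\[
\eta=\zeta_2+\sum_n\e_{R_0\gamma(x_n)\Theta_n},\qquad
\omega=\zeta_2+\sum_n\e_{R_0\gamma(y_n)\Theta_n}.
\]
Then $\E c_p(\eta,\omega)<\infty$. By \eqref{eq:polar}, $\eta$ has the law of $\zeta$ plus an independent configuration of $N$ points on the sphere of radius $R_0$. Hence $\T_p(\eta,\zeta+\xi)\le(2R_0)^p\,\E N<\infty$. The same holds for $\omega$ and $\zeta+\xi'$, and the triangle inequality shows that the distance is finite.

Conversely, assume that the distance is finite. The mean of an integrable random vector with values in a subset of $\R^K$ belongs to the convex hull of that subset. Applied to $(N',\dots,N'^K)$, this gives a bounded $\N$-valued variable $M'$ with the same first $K$ moments as $N'$. We take it independent of $\zeta$. By the first part, $\zeta+M'\e_0$ is at finite distance from $\zeta+\xi'$, hence from $\zeta+\xi$. Theorem \ref{thm:nec} (a) gives (a). We may then replace $\xi$ by a bounded perturbation in the same way, and Theorem \ref{thm:nec} (b) gives (b).
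\end{proof}

\begin{rem}
Part i) of Hypothesis \ref{hyp} cannot be omitted. The lattice $\mathbf Z^d$ satisfies part ii) with $\alpha=d$. A matching of finite cost between two of its local perturbations fixes all but finitely many points, so $N$ and $N'$ must have the same law.
\end{rem}

\subsection{Example: Poisson, Cox and cluster processes}

Take for $\zeta$ the unit Poisson process on $\Lambda^c$ and for $\xi'$ the unit Poisson process on $\Lambda$. With $p=2$ and $\alpha=d$, we have $\kappa=2/d$, and Theorem \ref{thm:main} reads as follows.

\begin{corollary}\label{cor:poisson}
Let $\Lambda$ be compact. Let $\eta$ be a point process whose restriction to $\Lambda^c$ is a unit Poisson process, independent of its restriction to $\Lambda$. The quadratic Wasserstein distance from $\eta$ to the unit Poisson process is finite if and only if $N=\eta(\Lambda)$ satisfies \eqref{eq:table}.
\end{corollary}

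For instance, conditioning a Poisson process to have exactly one point in the unit cube has finite cost if and only if $d\ge2$. On the line, putting $0$ or $2$ points in the unit interval, with equal probabilities, has finite cost. For general $p$, the Poisson process is at finite distance from its Palm version, which has an extra point at the origin, if and only if $d>p/(p-1)$.

Consider next two Cox processes with intensities $(1+A\car_\Lambda)\,dx$ and $(1+A'\car_\Lambda)\,dx$, where $|\Lambda|>0$ and $A,A'$ are bounded nonnegative random variables. They are independent perturbations of the Poisson process, and the factorial moments of the first size are $|\Lambda|^k\E A^k$. Their distance is thus finite if and only if $A$ and $A'$ have the same first $K$ moments. When $K\ge1$, two different values of $A$ give Poisson processes at infinite distance. Conditioning on the intensities therefore yields no finite bound unless $A$ and $A'$ have the same law.

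Finally, let $\zeta$ be a stationary Poisson cluster process whose cluster size $M$ has an exponential moment and equals $1$ with positive probability. Subcritical linear Hawkes processes are of this kind. The clusters of size one provide $\zeta_1$. For $0\le f\le1$, the exponential formula bounds $\log\E e^{t(\zeta(f)-\E\zeta(f))}$ by $Ct^2\,\E[M^2e^{|t|M}]\int f\,dx$. Hypothesis \ref{hyp} thus holds with $\alpha=d$, and the criterion is the same as for the Poisson process.

\section{Dependent perturbations}\label{sec:dep}

In this section $p=2$ and $\alpha>2$, and we write $\theta=1/\alpha<1/2$. Then $K=0$ and $\Phi(m)=m^{1+2\theta}$. The size $N$ may now depend on the whole background. We send the extra points to infinity and average their velocities given the unlabelled configuration. The resulting cost is small as long as these points cannot be recognized among the others, and we have to show that the dependence does not reveal them.

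We first take $\zeta_1$ as the background, and denote its law by $\pi$. Let $N$ be any $\N$-valued variable on the same probability space, and put
\[
\mathfrak m=1+\E N^{1+2\theta}.
\]
The constants below depend only on $\alpha$ and $R_0$. With uniform variables $U_i$ and uniform unit vectors $\Theta_i'$, independent of each other and of $(\zeta_1,N)$, set
\[
\eta_t=\zeta_1+\sum_{i\le N}\e_{R_0\gamma(tNU_i)\Theta'_i},\qquad t\ge1 .
\]
For each $t$, this configuration is almost surely simple. For $y\in\omega$, let $g_t(y,\omega)$ be the conditional probability, given $\eta_t=\omega$, that $y$ is one of the $N$ extra points. Define
\[
I(t)=\E\sum_{y\in\eta_t}|y|^2g_t(y,\eta_t)^2 .
\]

\begin{lemma}\label{lem:proj}
If $N$ is bounded, then $\T_2(\eta_\tau,\eta_{2\tau})\le\sup_{\tau\le t\le2\tau}I(t)$ for $\tau\ge1$.
\end{lemma}
\begin{proof}
An extra point located at $y=R_0\gamma(x)\Theta$ has velocity $v(y)/t$, where $v(y)=R_0x\gamma'(x)\Theta$. This depends only on $y$ and $t$, and $|v(y)|\le|y|$.

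Fix a ball $B$ which contains the extra points up to time $2\tau$. Condition on the restriction of $\eta_t$ to $B^c$ and on $n=\eta_t(B)$, neither of which depends on $t\in[\tau,2\tau]$. Label the $n$ trajectories in $B$ in a uniformly random order. We get a random Lipschitz path in $X^n$. Its marginal laws solve the continuity equation, the field being the conditional expectation of the velocity given the position. Given $\eta_t$, the order of its points is uniform and independent of which ones are extra. The $i$-th component of the field is therefore $g_t(y_i,\eta_t)v(y_i)/t$. By Theorem \ref{thm:ags}, the Cauchy--Schwarz inequality and convexity,
\[
\T_2(\eta_\tau,\eta_{2\tau})\le\tau\int_\tau^{2\tau}I(t)\,t^{-2}\,dt .\qedhere
\]
\end{proof}

To estimate $I(t)$, we need the standard Bessel and entropy inequalities in the following form.

\begin{lemma}\label{lem:subset}
Let $\mathsf S$ be a uniform subset of size $m\ge1$ of a set of $z$ points, and let $0\le\varphi\le1$. Put $h=\E\varphi(\mathsf S)$ and $h_y=\E[\varphi(\mathsf S)\car_{\{y\in\mathsf S\}}]$. If $h>0$, then
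\[
\sum_y\Bigl(h_y-\frac{m}z\,h\Bigr)^2\le\frac mz\,h,\qquad
\sum_y\frac{h_y^2}h\le h\Bigl(\frac{2m^2}z+\log\frac1h\Bigr).
\]
\end{lemma}
\begin{proof}
The covariance matrix of the indicators $\car_{\{y\in\mathsf S\}}$ vanishes if $z=1$. Otherwise its norm is $\frac mz\frac{z-m}{z-1}\le\frac mz$. The first sum is the squared norm of the vector of their covariances with $\varphi(\mathsf S)$, so it is at most $\frac mz\operatorname{Var}\varphi(\mathsf S)\le\frac mzh$.

For the second bound, put $w_y=h_y/h$, so that $0\le w_y\le1$ and $\sum_yw_y=m$. Jensen's inequality under the density $\varphi/h\le1/h$ gives
\[
\sum_yw_y^2=\E\Bigl[\frac{\varphi(\mathsf S)}h\sum_{y\in\mathsf S}w_y\Bigr]\le\log\frac1h+\log\E\prod_{y\in\mathsf S}(1+2w_y).
\]
Any $j$ given points belong to $\mathsf S$ with probability at most $(m/z)^j$. Expanding the product, we bound the last expectation by $\prod_y(1+2w_ym/z)\le e^{2m^2/z}$.
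\end{proof}

\begin{lemma}\label{lem:overlap}
Assume that $N$ is bounded and that $\Prob(N=0\mid\zeta_1)\ge1/2$. Then $I(t)\le C\mathfrak m\,t^{-\delta}$ for $t\ge1$, where $\delta>0$ depends only on $\alpha$.
\end{lemma}
\begin{proof}
Write $a_m=\Prob(N=m)$ and $\varphi_m(\omega)=\Prob(N=m\mid\zeta_1=\omega)$. Fix $t$. For $m\ge1$, the annulus $A_m=\{R_0<|y|\le R_0\gamma(tm)\}$ has mass $tm$ for the intensity of $\zeta_1$, and $|y|\le C(tm)^\theta$ on it. For a simple configuration $\omega$, put
\[
z_m=\omega(A_m),\qquad F_m=z_m^{(m)}/(tm)^m .
\]
Let $h_m$ and $h_{m,y}$ be the quantities of Lemma \ref{lem:subset} for the set $\omega\cap A_m$ and the function $\mathsf S\mapsto\varphi_m(\omega\setminus\mathsf S)$. We set both to $0$ if $z_m<m$, and $h_{m,y}=0$ if $y\notin A_m$. Terms with $h_m=0$ are read as $0$ below.

By the multivariate Mecke formula, the law of $\eta_t$ restricted to $\{N=m\}$ is $F_mh_m\pi$. Thus $\eta_t$ has density $f=\varphi_0+\sum_mF_mh_m\ge1/2$. The same formula gives $g_t(y,\omega)=\sum_mF_mh_{m,y}/f$, whence
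\[
I(t)=\E_\pi\sum_{y\in\omega}\frac{|y|^2}f\Bigl(\sum_{m\ge1}F_mh_{m,y}\Bigr)^2 .
\]
Moreover, with the Poisson variable $Y_m=\zeta_1(A_m)$ of mean $tm$,
\begin{equation}\label{eq:transfer}
\E_\pi[F_mh_m\,\psi(z_m)]=\E[\psi(m+Y_m)\car_{\{N=m\}}]\qquad\text{for }\psi\ge0 .
\end{equation}

Fix $\beta\in(2\theta,1)$. Split $h_{m,y}=k_{m,y}+r_{m,y}$, where $k_{m,y}=\car_{A_m}(y)\,mh_m/z_m$ if $m\le t^\beta$, and $k_{m,y}=h_{m,y}$ otherwise. For the terms $k_{m,y}$, we use the Cauchy--Schwarz inequality
\[
\frac1f\Bigl(\sum_mF_mk_{m,y}\Bigr)^2\le\sum_mF_m\frac{k_{m,y}^2}{h_m}
\]
and, when $m>t^\beta$, the second bound of Lemma \ref{lem:subset}. For the terms $r_{m,y}$, we use $f\ge1/2$, Minkowski's inequality and the first bound of that lemma. We obtain $I(t)\le C(I_1+I_2+I_3)$, with
\begin{align*}
I_1&=\sum_{m\ge1}(tm)^{2\theta}\,\E_\pi[F_mh_m\,m^2/z_m],\\
I_2&=\sum_{m>t^\beta}(tm)^{2\theta}\,\E_\pi[F_mh_m\log(1/h_m)],\\
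I_3&=\Bigl(\sum_{1\le m\le t^\beta}(tm)^{\theta}\,\E_\pi[F_m^2h_m\,m/z_m]^{1/2}\Bigr)^2 .
\end{align*}

Since $\Prob(Y_m<tm/2)\le e^{-tm/8}$, identity \eqref{eq:transfer} bounds the expectation in $I_1$ by $2a_mm/t+me^{-tm/8}$. Hence $I_1\le C\mathfrak m\,t^{2\theta-1}$.

The measure $F_m\pi$ is a probability, under which $h_m$ has mean $a_m$. By concavity, the expectation in $I_2$ is at most $a_m\log(1/a_m)\le4a_m\log m+m^{-4}$. Hence $I_2\le C\mathfrak m\,t^{2\theta-\beta}\ell(t)$.

For $I_3$ we have $m\le t^\beta\le t$. By \eqref{eq:transfer} and \eqref{eq:falling}, the expectation there is at most
\[
\E\Bigl[\frac m{m+Y_m}\,e^{1+(Y_m-tm)/t}\,\car_{\{N=m\}}\Bigr].
\]
On the event $|Y_m-tm|\le t/2$, the integrand is at most $Ct^{-1}\car_{\{N=m\}}$. The complementary event has probability at most $2e^{-ct/m}\le2e^{-ct^{1-\beta}}$, and $\E e^{2(Y_m-tm)/t}\le e^{Cm/t}\le C$. The expectation is therefore at most $Ca_m/t+Ce^{-ct^{1-\beta}}$. By the Cauchy--Schwarz inequality,
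\[
I_3\le Ct^{2\theta-1}\Bigl(\sum_{1\le m\le t}m^\theta\sqrt{a_m}\Bigr)^2+\frac Ct\le C\mathfrak m\,t^{2\theta-1}\ell(t).
\]
The lemma follows with any $\delta<\beta-2\theta$.
\end{proof}

\begin{theorem}\label{thm:dep}
Let $\zeta$ satisfy Hypothesis \ref{hyp} with $\alpha>2$, and let $\zeta+\xi$ be any local perturbation, of size $N$. Then $\T_2(\zeta+\xi,\zeta)$ is finite if and only if $\E N^{1+2/\alpha}$ is finite.
\end{theorem}
\begin{proof}
The necessity is Theorem \ref{thm:nec} (a), with $N'=0$. For the sufficiency, enlarge the probability space so that $\zeta=\zeta_1+\zeta_2$. Let $\mu$ be the law of $\zeta_1+\xi$. It is enough to prove that
\begin{equation}\label{eq:linear}
\T_2(\mu,\pi)\le C\mathfrak m
\end{equation}
for every joint law of $\zeta_1$ and of a process $\xi$ carried by $B_{R_0}$. Indeed, we can then apply this bound conditionally on $\zeta_2$, leave the points of $\zeta_2$ in place, and average.

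Assume first that $N$ satisfies the assumptions of Lemma \ref{lem:overlap}. Moving only the extra points gives $\T_2(\zeta_1+\xi,\eta_1)\le C\mathfrak m$. Lemmas \ref{lem:proj} and \ref{lem:overlap} give $\T_2(\eta_{2^j},\eta_{2^{j+1}})\le C\mathfrak m\,2^{-j\delta}$. Since $\eta_t\to\zeta_1$ vaguely almost surely, the triangle inequality and lower semicontinuity yield \eqref{eq:linear}.

In general, apply this to $\chi\car_{\{N\le n\}}\xi$, where $\chi$ is an independent fair Bernoulli variable, and let $n\to\infty$. We get $\T_2((\mu+\pi)/2,\pi)\le C\mathfrak m$. Now put $\nu_j=(1-2^{-j})\mu+2^{-j}\pi$. Then
\[
\nu_{j+1}=(1-2^{-j})\mu+2^{-j}\,\frac{\mu+\pi}2,
\]
so that $\T_2(\nu_j,\nu_{j+1})\le C\mathfrak m\,2^{-j}$ by convexity. As $\nu_0=\pi$ and $\nu_j\to\mu$, a second summation proves \eqref{eq:linear}.
\end{proof}

\begin{corollary}
Let $d\ge3$, and let $\eta$ be any point process whose restriction to the complement of a compact set $\Lambda$ is a unit Poisson process. The quadratic Wasserstein distance from $\eta$ to the unit Poisson process is finite if and only if $\E[\eta(\Lambda)^{1+2/d}]<\infty$.
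\end{corollary}
\begin{proof}
Apply Theorem \ref{thm:dep} to each of the two processes, with its restriction to $\Lambda^c$ as background, and use the triangle inequality.
\end{proof}

On the line, independence cannot be dropped. Fill $\Lambda=[0,1]$ with a translate of the Poisson points of $(1,2]$. Then $\eta(\Lambda)$ has exactly the Poisson law, but $\eta([0,2])$ has variance $4$, so the distance is infinite by Corollary \ref{cor:poisson} applied to $[0,2]$. For $d\le2$, we do not have a criterion for perturbations which depend on arbitrarily distant points.

\end{document}
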